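# THE OPTIMAL DETERMINISTIC ACCURACY FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH SMALL PERSISTENT ERRORS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*We study a pseudomonotone equilibrium problem with a Lipschitz-like condition on a bounded closed convex subset of a real Hilbert space, when the convex sections of the bifunction are known only up to arbitrary $\varepsilon$-Lipschitz errors. For every $\tau>0$, an algorithm based on expanding convex hulls returns a point with residual at most $2\varepsilon+\tau$. Our bound on its number of queries is doubly exponential in the parameters but independent of the dimension. In infinite dimensions and for small $\varepsilon$, no deterministic algorithm can lower the constant $2$. The algorithm also makes the observed residual at most $\varepsilon+\tau$, and we show that deterministic algorithms need exponentially many rounds of queries for this in the worst case.*

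## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem asks for $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\text{for all }y\in C. \tag{1}$$
Its solution set is written $EP(f,C)$. Variational inequalities, convex minimization and Nash games are special cases.

In 2008, Tran et al. [14] extended the extragradient method to problem (1). Recently, Suparatulatorn [13] combined an inertial subgradient extragradient step with shrinking projections, and obtained strong convergence for pseudomonotone bifunctions with a Lipschitz-like condition. Each cut of that algorithm carries a tolerance $\eta_n\ge0$, which is only required to tend to zero. The tolerance is unnecessary for exact data, but it is the natural place to absorb errors in $f$. This suggests a question: *how accurately can (1) be solved when the errors do not tend to zero?*

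Suppose that the slopes of $f(x,\cdot)$ are known to within $\varepsilon$ and that $C$ has radius $R$. The proof in [13] uses the inequality $f(y_n,\xi)\le0$ for a solution $\xi$. The observed bifunction may violate it by an amount of order $\varepsilon R$. The tolerance must cover this amount and is compared with a squared residual, so this argument gives only an accuracy of order $\sqrt{\varepsilon R}$.

Nonvanishing errors were studied for variational inequalities by Zaslavski [15] in 2012 and by Stonyakin et al. [12] in 2021, and for monotone inclusions by Le et al. [8] in 2026. For pseudomonotone problems, we know of no published method that reaches a residual of order $\varepsilon$ with a number of queries independent of the dimension.

This paper determines the best accuracy, including the constant. For bounded $C$, Theorem 3.1 gives residual $2\varepsilon+\tau$ and observed residual $\varepsilon+\tau$ after a dimension-independent number of queries. Theorem 3.2 shows that $2\varepsilon$ is optimal for deterministic algorithms in infinite dimensions when $\varepsilon$ is small. Our query bound is doubly exponential, so the result concerns attainable accuracy and does not give a practical method. Theorem 3.3 shows that a deterministic guarantee on the observed residual cannot be had at polynomial cost.

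The algorithm replaces shrinking intersections of half-spaces by expanding convex hulls. Such hulls occur in simplicial decomposition [7]. We bound the number of expansions by the Hilbert space case of James's criterion for super-reflexivity [5]. Related ideas appear in the analysis of double oracle methods for games [1] and in online learning with a consistent oracle [6]. The lower bounds use resisting oracles in the sense of [10].

## 2. Preliminaries

We write $B(a,R)$ for a closed ball and $P_E$ for the metric projection onto $E$. The bifunction $f$ is called

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *Lipschitz-like with constant $c>0$* if, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2 .$$

For the two constants of [13], take $c=\max\{c_1,c_2\}$.

When $f(x,\cdot)$ is convex and lower semicontinuous, define the *residual* $r_f(x)\ge0$ by
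$$r_f(x)^2=\max_{y\in C}\{-2f(x,y)-\|y-x\|^2\}.$$
This is twice the regularized gap function [9], and it vanishes exactly on $EP(f,C)$. The unique maximizer $p_f(x)$ is the proximal point of extragradient methods. A step size $\lambda$ is absorbed by replacing $f$ with $\lambda f$. Strong convexity gives
$$2f(x,y)+\|y-x\|^2\ge -r_f(x)^2+\|y-p_f(x)\|^2\qquad(y\in C). \tag{2}$$
In particular, $\|x-p_f(x)\|\le r_f(x)$.

For $F:C\to H$, put $f_F(x,y)=\langle Fx,y-x\rangle$. If $F$ is $L$-Lipschitz, then $f_F$ is Lipschitz-like with constant $L/2$. Completing the square shows that
$$r_{f_F}(x)=\|Fx\|\quad\text{whenever }x-Fx\in C. \tag{3}$$

The following lemmas are known. We include the short proofs of the forms we need.

**Lemma 2.1.** (cf. [3, 4]) *Let $f$ be pseudomonotone, with $f(x,\cdot)$ convex and lower semicontinuous for every $x$. For each nonempty finite $X\subset C$, there is $w\in\operatorname{conv}X$ such that $f(x,w)\le0$ for all $x\in\operatorname{conv}X$.*

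*Proof.* Put $K=\operatorname{conv}X$. The sets $M(x)=\{w\in K:f(x,w)\le0\}$, $x\in K$, are compact. By Fan's lemma [4], they have a common point provided that every convex combination $w=\sum_i\alpha_ix_i$ of points of $K$ lies in $\bigcup_iM(x_i)$. Since $0=f(w,w)\le\sum_i\alpha_if(w,x_i)$, some $f(w,x_i)$ is nonnegative, and then $f(x_i,w)\le0$. □

**Lemma 2.2.** (Maurey, see [11]) *Let $X\subset B(a,R)$ be finite, $w\in\operatorname{conv}X$ and $k\in\mathbb N$. Some mean of $k$ points of $X$, with repetitions allowed, lies within $R/\sqrt k$ of $w$.*

*Proof.* Draw $k$ independent points from a distribution on $X$ with mean $w$. The expected squared distance from their mean to $w$ is at most $R^2/k$. □

Let $b(n)$ be the largest power of $2$ dividing $n$. For a sequence $\{w_i\}$, write
$$w_n^-=\frac1{b(n)}\sum_{i=n-b(n)+1}^{n}w_i,\qquad w_n^+=\frac1{b(n)}\sum_{i=n+1}^{n+b(n)}w_i .$$
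A *dyadic block* of length $2^j$ is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\ge0$.

**Lemma 2.3.** (cf. [5]) *If $w_1,\dots,w_{2^k}\in B(a,R)$, then $\|w_n^--w_n^+\|\le 2R/\sqrt k$ for some $1\le n<2^k$.*

*Proof.* Let $D_j$ be the average, over the dyadic blocks of length $2^j$ in $\{1,\dots,2^k\}$, of the squared distance from $a$ to the mean of the block. Then $D_0\le R^2$ and $D_k\ge0$, so $D_j-D_{j+1}\le R^2/k$ for some $j<k$. By the parallelogram law, $4(D_j-D_{j+1})$ is the average of $\|w_n^--w_n^+\|^2$ over those $n<2^k$ with $b(n)=2^j$. □

**Lemma 2.4.** *Let $h\in\mathbb N$ and $m=2^h-1$. There are an orthonormal basis $\xi_1,\dots,\xi_m$ of $\mathbb R^m$ and vectors $a_i,p_l\in\mathbb R^m$ of norm at most $1$, for $1\le i,l\le m$, such that*
$$\langle a_i,p_l\rangle=\begin{cases}1/h,&i\le l,\\0,&i>l.\end{cases} \tag{4}$$
*Moreover, $p_l\in\operatorname{span}\{\xi_1,\dots,\xi_l\}$, $\langle p_l,\xi_l\rangle\ne0$ and $a_l\in\operatorname{span}\{\xi_l,\dots,\xi_m\}$.*

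*Proof.* We use the Rademacher–Menshov decomposition. Take orthonormal vectors $\zeta_I$ indexed by the dyadic blocks $I\subset\{1,\dots,2^h\}$ of length less than $2^h$. Put $a_i=h^{-1/2}\sum_{I\ni i}\zeta_I$. The binary expansion of $l$ partitions $\{1,\dots,l\}$ into at most $h$ such blocks. Let $p_l$ be $h^{-1/2}$ times the sum of the corresponding $\zeta_I$. Then (4) holds, so the $p_l$ are linearly independent. Project the $a_i$ onto their span, and obtain the $\xi_l$ from the $p_l$ by the Gram–Schmidt process. □

**Lemma 2.5.** [2] *If $H$ is infinite dimensional, there are $\kappa>0$ and a $\kappa$-Lipschitz map $\Phi:H\to H$ such that $\|\Phi x\|=1$ for all $x$, and $\Phi x=x/\|x\|$ for $\|x\|\ge1$.*

Indeed, [2] gives a Lipschitz retraction of the unit ball onto the unit sphere, which we compose with $P_{B(0,1)}$.

## 3. Main results

The true bifunction $f$ and the observed bifunction $g:C\times C\to\mathbb R$ are subject to the following conditions.

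(C1) $f$ is pseudomonotone on $C$.

(C2) $f$ is Lipschitz-like on $C$ with constant $c$.

(C3) For each $x\in C$, the functions $f(x,\cdot)$ and $g(x,\cdot)$ are convex and lower semicontinuous, and vanish at $x$.

(C4) For each $x\in C$, the function $g(x,\cdot)-f(x,\cdot)$ is Lipschitz on $C$ with a constant $e(x)\le\varepsilon$.

For example, (C4) holds for $f_F$ and $f_G$ when $\|Fx-Gx\|\le\varepsilon$. No continuity or monotonicity of $g$ in its first variable is assumed.

A *query* at $x$ returns the function $g(x,\cdot)$. A *round* is a finite batch of queries chosen from the answers of earlier rounds. Computations with functions already returned are not counted.

---

**Algorithm 3.1**

**Initialization:** Take $x_1\in C$ and $R>0$ with $C\subset B(x_1,R)$, and $k\in\mathbb N$. Put $\gamma=3R/\sqrt k$. Start with one branch, for which $X_1=\{x_1\}$.

**Iterative Steps:** For $n=1,\dots,2^k-1$, do the following on every branch.

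**Step 1.** Split the branch into one copy for each mean $z_n$ of $k$ points of $X_n$, with repetitions allowed. On each copy, use its history $z_1,\dots,z_n$ to set $\rho_n=z_n^-$.

**Step 2.** Compute
$$y_n\in\arg\min\{g(\rho_n,y):y\in C\cap B(\rho_n,\gamma)\},$$
$$u_n=\arg\min_{y\in C}\Big\{g(y_n,y)+\frac12\|y-y_n\|^2\Big\}.$$

**Step 3.** Set $X_{n+1}=X_n\cup\{y_n,u_n\}$.

**Output:** Among all the points $y_n$ on all branches, return a point $\hat y$ with the smallest observed residual $r_g$.

---

The first minimum in Step 2 is attained by (C3) and weak compactness.

**Lemma 3.1.** *Assume (C3) and (C4). Let $x\in C$, $u=p_g(x)$ and $e=e(x)$. Then*
$$r_f(x)\le r_g(x)+e, \tag{5}$$
$$\max\{r_f(x)^2,\ r_g(x)^2\}\le e^2-2f(x,u). \tag{6}$$

*Proof.* Put $p=p_f(x)$. By (C4), and by (2) applied to $g$,
$$\begin{aligned}r_f(x)^2&\le-2g(x,p)-\|p-x\|^2+2e\|p-x\|\\&\le r_g(x)^2-\|p-u\|^2+2e\|p-u\|+2e\|u-x\|\\&\le r_g(x)^2+e^2+2e\,r_g(x).\end{aligned}$$
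This is (5). Next,
$$r_g(x)^2\le-2f(x,u)+2e\|u-x\|-\|u-x\|^2\le e^2-2f(x,u).$$
Finally, (2) for $g$ implies
$$2g(x,p)-2g(x,u)+\|p-x\|^2\ge\|p-u\|^2,$$
and (C4) gives $g(x,p)-g(x,u)\le f(x,p)-f(x,u)+e\|p-u\|$. Therefore
$$-r_f(x)^2-2f(x,u)\ge\|p-u\|^2-2e\|p-u\|\ge-e^2 .\qquad\square$$

**Theorem 3.1.** *Assume (C1)–(C4), with $x_1\in C\subset B(x_1,R)$. Let $\tau>0$ and*
$$k\ge\Big(\frac{12\varepsilon R+258cR^2}{\tau^2}\Big)^4. \tag{7}$$
*Then Algorithm 3.1 makes at most $2^{k(k+1)2^k}$ queries in fewer than $2^{k+1}$ rounds. One of its points $y=y_n$ satisfies*
$$\max\{r_f(y),r_g(y)\}\le e(y)+\tau, \tag{8}$$
*and its output satisfies*
$$r_g(\hat y)\le\varepsilon+\tau,\qquad r_f(\hat y)\le2\varepsilon+\tau .$$

*Proof.* We proceed in four claims.

**Claim 1.** *The bounds on queries and rounds hold.*

Each iteration takes two rounds, one for the points $\rho_n$ and one for the points $y_n$. Since $|X_n|\le2n-1<2^{k+1}$, a branch splits into at most $M=2^{k(k+1)}$ copies, and $M\ge4$. The number of queries is therefore at most
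$$2\sum_{n=1}^{2^k-1}M^n\le4M^{2^k-1}\le M^{2^k}.$$

**Claim 2.** *There are a branch, an index $n$ and a point $w\in C$ such that*
$$\|w-\rho_n\|\le\gamma,\qquad f(x,w)\le0\quad\text{for all }x\in[y_n,u_n]. \tag{9}$$

We select the branch inductively. Given $X_i$, Lemma 2.1 applied to the true bifunction gives $w_i\in\operatorname{conv}X_i$ with
$$f(x,w_i)\le0\quad\text{for all }x\in\operatorname{conv}X_i .$$
If $i<2^k$, Lemma 2.2 lets us follow a copy on which $\|z_i-w_i\|\le R/\sqrt k$. This defines $w_1,\dots,w_{2^k}$. The algorithm need not identify this branch, since it follows all of them.

Take $n$ from Lemma 2.3 and put $w=w_n^+$. Then
$$\|w-\rho_n\|\le\|w_n^+-w_n^-\|+\|w_n^--z_n^-\|\le3R/\sqrt k=\gamma .$$
For $i>n$, the segment $[y_n,u_n]$ lies in $\operatorname{conv}X_i$, so $f(x,w_i)\le0$ for every $x$ on it. The point $w$ is a mean of such $w_i$, and $f(x,\cdot)$ is convex. This proves (9).

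**Claim 3.** *For this branch and index, $-2f(y_n,u_n)\le\tau^2$.*

We drop the index $n$. Both $y$ and $w$ lie in $C\cap B(\rho,\gamma)$. Hence $\|y-w\|\le2\gamma$ and $g(\rho,w)\ge g(\rho,y)$. By (C2) and (C4),
$$f(y,w)\ge f(\rho,w)-f(\rho,y)-5c\gamma^2\ge-2\varepsilon\gamma-5c\gamma^2. \tag{10}$$
Let $t=k^{-1/4}$ and $x=y+t(u-y)$. Then $\|x-y\|\le2Rt$ and $\|x-w\|\le2Rt+2\gamma$. By (C2), convexity and (9),
$$\begin{aligned}f(y,w)&\le f(y,x)+f(x,w)+c\|y-x\|^2+c\|x-w\|^2\\&\le tf(y,u)+12cR^2t^2+8c\gamma^2 .\end{aligned}$$
Together with (10), this yields
$$-f(y,u)\le\frac{2\varepsilon\gamma+13c\gamma^2}{t}+12cR^2t\le(6\varepsilon R+129cR^2)\,k^{-1/4}.$$
The claim follows from (7).

**Claim 4.** *The residual bounds hold.*

Since $u_n=p_g(y_n)$, Claim 3 and (6) give (8). The choice of $\hat y$ gives $r_g(\hat y)\le\varepsilon+\tau$, and (5) gives $r_f(\hat y)\le2\varepsilon+\tau$. □

**Remark 3.1.** Claims 2 and 3 do not use the definition of $u_n$. Suppose that every $f(x,\cdot)$ is $\varepsilon$-Lipschitz, where $\varepsilon$ need not be small. Then $g=0$ and $y_n=\rho_n$ are admissible. Taking $u_n=T\rho_n$ for an arbitrary map $T:C\to C$, we find that some $\rho_n$ satisfies $f(\rho_n,T\rho_n)\ge-\tau^2/2$. Thus an oracle that only names improving points, and reveals no value of $f$, must fail to improve by more than $\tau^2/2$ within a dimension-independent number of calls.

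Boundedness of $C$ can be replaced by a bound on the distance to a solution.

**Corollary 3.1.** *Assume (C1)–(C4), with $C$ possibly unbounded. Let $x_1\in C$, and suppose that $EP(f,C)$ meets $B(x_1,R)$. Given $\tau>0$, put*
$$s_0=2\varepsilon+\tau,\qquad R'=R+\frac{s_0(s_0+2R)}{2\tau}.$$
*Apply Theorem 3.1 on $D=C\cap B(x_1,R')$, with radius $R'$. Then the residual of the output with respect to $C$ is at most $2\varepsilon+2\tau$.*

*Proof.* Write $x=\hat y$. Let $s\le s_0$ and $p$ be its residual and proximal point for $f$ on $D$. Slater's condition holds at $x_1$. Hence there is $\mu\ge0$, with $\mu(R'-\|p-x_1\|)=0$, such that $p$ minimizes $2f(x,y)+\|y-x\|^2+\mu\|y-x_1\|^2$ over $C$. Strong convexity gives, for $y\in C$,
$$2f(x,y)+\|y-x\|^2\ge-s^2+\|y-p\|^2-2\mu\langle p-x_1,y-p\rangle. \tag{11}$$
The right side is at least $-s^2-(\mu R')^2$, so $r_f(x)\le s+\mu R'$.

Suppose that $\mu>0$, so that $\|p-x_1\|=R'$. Take $v\in EP(f,C)\cap B(x_1,R)$. Then $f(x,v)\le0$ by (C1), and
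$$\|v-x\|^2-\|v-p\|^2=\|x-x_1\|^2-R'^2-2\langle v-x_1,x-p\rangle\le2Rs .$$
Putting $y=v$ in (11) gives $2\mu R'(R'-R)\le s^2+2Rs$. Hence $\mu R'\le\tau$. □

Bounded relative errors below $100\%$ do not limit the accuracy at all.

**Corollary 3.2.** *In Theorem 3.1, suppose also that $e(x)\le\vartheta r_f(x)$ on $C$, where $0\le\vartheta<1$. Then $r_f(\hat y)\le\tau/(1-\vartheta)^2$.*

*Proof.* Inequality (8) gives first $r_f(y)\le\tau/(1-\vartheta)$, and then $r_g(y)\le\tau/(1-\vartheta)$. By (5), $(1-\vartheta)r_f(\hat y)\le r_g(\hat y)\le r_g(y)$. □

The restriction $\vartheta<1$ is necessary. For $Fx=\mu(x-v)$ with $v\in C$ and small $\mu>0$, the observation $g=0$ is admissible with $e(x)=r_{f_F}(x)$, and it carries no information about $v$.

We now show that the constant $2$ in Theorem 3.1 is optimal.

**Theorem 3.2.** *Let $H$ be infinite dimensional, $C=B(0,R)$ and $c>0$. With $\kappa$ from Lemma 2.5, suppose that*
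$$0<\tau<\varepsilon\le\min\{R/4,\ cR/(2\kappa)\}.$$
*Consider a deterministic algorithm that returns a point $\hat x\in C$ after finitely many queries whenever (C1)–(C4) hold. Then there is a pair $(f,g)$ satisfying (C1)–(C4), with $EP(f,C)\ne\emptyset$, for which $r_f(\hat x)=2\varepsilon-\tau$.*

*Proof.* Put $Gx=(\varepsilon-\tau)\Phi(2x/R)$. The pair $(0,f_G)$ satisfies (C1)–(C4), so the algorithm stops on it and returns some $\hat x$. Let $E$ be the span of $\hat x$ and the queried points. Define
$$u=\Phi(2\hat x/R),\qquad Fx=\big(\tau+2\max\{0,\langle GP_Ex,u\rangle\}\big)u,\qquad f=f_F .$$
Every value of $F$ is a positive multiple of $u$. Hence $f$ is pseudomonotone and $-Ru\in EP(f,C)$. The Lipschitz constant of $F$ is at most $4\kappa\varepsilon/R\le2c$, which gives (C2).

For $x\in E$, the vector $Gx-2\max\{0,\langle Gx,u\rangle\}u$ is either $Gx$ or its reflection in $u^\perp$. Therefore
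$$\|Gx-Fx\|\le\|Gx\|+\tau=\varepsilon .$$
Set $g(x,\cdot)=f_G(x,\cdot)$ for $x\in E$, and $g(x,\cdot)=f(x,\cdot)$ otherwise. Then (C1)–(C4) hold. The algorithm receives the same answers as before, so it again returns $\hat x$.

We have $F\hat x=(2\varepsilon-\tau)u$. If $\|\hat x\|\le R/2$, then $\hat x-F\hat x\in C$ because $2\varepsilon\le R/2$. Otherwise $u=\hat x/\|\hat x\|$, and the same inclusion holds. Now apply (3). □

**Remark 3.2.** The bifunction $f$ in this proof is defined on $H\times H$ and is weakly continuous in its first variable. It therefore satisfies all the hypotheses of [13], and the proof also covers algorithms that query outside $C$.

Infinite dimension is essential. Let $C\subset\mathbb R^d$ be compact, let $F$ be $L$-Lipschitz, and suppose that we observe $G$ with $\|G-F\|\le\varepsilon$. Querying a fine net and using a partition of unity gives a continuous $\bar F$ with $\|\bar F-F\|\le\varepsilon+\tau$. A fixed point of $P_C(I-\bar F)$ then has residual at most $\varepsilon+\tau$ by (5). For variational inequalities, the factor $2$ is thus the price of independence of the dimension.

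Our last theorem rests on the following operator.

**Lemma 3.2.** *Let $h\ge3$, $m=2^h-1$ and $C=B(0,R)$. Let $a_i,p_l\in H$ have norm at most $1$ and satisfy (4), and put $v_l=Rp_l/4$. There is $V:C\to H$ such that:*

(a) *$f_V$ is pseudomonotone, $V$ is $(700h^3/R)$-Lipschitz, and $Vv_m=0$;*

(b) *$Vx=x/\|x\|$ when $\|x\|\ge R/2$;*

(c) *if $\langle a_l,x\rangle=0$, then $\|Vx\|=1$ and $\langle Vx,x-v_l\rangle\ge R/(8h)$.*

*Proof.* Put $\beta=8h^2/R$ and
$$\ell_0(x)=\frac{\|x\|^2-R^2/4}{2R},\qquad \ell_i(x)=-\langle a_i,x\rangle\quad(1\le i\le m).$$
These functions are convex, and their gradients have norm at most $1$ on $C$. For $0\le i\le m$, define
$$q_i=\exp(\beta\ell_i),\qquad S_i=\min\{1,q_0+\dots+q_i\},\qquad t_i=\frac{S_i-S_{i-1}}{q_i},$$
where $S_{-1}=0$. Write $S=S_m$ and
$$N(x)=\sum_{i=0}^mt_i(x)q_i(x)\nabla\ell_i(x),\qquad \Psi_x(z)=\sum_{i=0}^mt_i(x)q_i(z).$$
Then $\|N(x)\|\le1$, $\Psi_x(x)=S(x)$ and $\nabla\Psi_x(x)=\beta N(x)$. Since $\log\Psi_x$ is convex,
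$$\langle N(x),x-z\rangle\ge\frac{S(x)}\beta\log\frac{S(x)}{\Psi_x(z)}. \tag{12}$$

We have $\ell_0(v_l)\le-3R/32\le-R/(4h)$, and $\ell_i(v_l)=-R/(4h)$ for $1\le i\le l$. Hence
$$\sum_{i=0}^lq_i(v_l)\le2^h\exp(-2h)\le\tfrac12\exp(-h). \tag{13}$$
If $S(x)\ge1/2$ and $t_i(x)=0$ for all $i>l$, then (12) and (13) give
$$\langle N(x),x-v_l\rangle\ge\frac{S(x)R}{8h}. \tag{14}$$
Taking $l=m$ and using $\|x-v_m\|\le5R/4$, we get $\|N(x)\|\ge1/(20h)$ whenever $S(x)\ge1/2$.

Put $\chi=\max\{0,2S-1\}$. Define $V=\chi N/\|N\|$ where $\chi>0$, and $V=0$ elsewhere. By (13), $Vv_m=0$. If $\|x\|\ge R/2$, then $q_0(x)\ge1$, so $S(x)=1$ and $N(x)=x/R$. This proves (b). If $\langle a_l,x\rangle=0$, then $q_l(x)=1$, so $S(x)=1$ and $t_i(x)=0$ for $i>l$. Thus (14) proves (c).

We turn to the Lipschitz constant. Along a segment in $C$, the partial sums $q_0+\dots+q_i$ are real analytic. The segment therefore splits into finitely many intervals, inside each of which the partial sums less than $1$ are those with $i\le j$, for a fixed $j\in\{-1,\dots,m\}$. On such an interval, with $\ell_{m+1}=0$,
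$$N=\sum_{i\le j}q_i\nabla\ell_i+\Big(1-\sum_{i\le j}q_i\Big)\nabla\ell_{j+1}.$$
The derivative of this expression with respect to arc length has norm at most $2\beta+1/R\le17h^2/R$. Since $N$ is continuous, it is Lipschitz with this constant. Thus $N/\|N\|$ is $(680h^3/R)$-Lipschitz on $\{\chi>0\}$. The function $\log\sum_iq_i$ is $\beta$-Lipschitz, so $S$ is $\beta$-Lipschitz and $\chi$ is $(16h^2/R)$-Lipschitz. These estimates give the constant in (a).

It remains to prove pseudomonotonicity. Suppose that $\langle Vx,y-x\rangle\ge0$ and $\langle Vy,x-y\rangle>0$. Then $\chi(y)>0$, and (12) gives $\Psi_y(x)>S(y)>1/2$. Since $0\le t_i\le1$, it follows that $\sum_iq_i(x)>1/2$, so $\chi(x)>0$. Using (12) again, we obtain
$$\Psi_x(y)\ge\Psi_x(x),\qquad \Psi_y(x)>\Psi_y(y). \tag{15}$$
The vectors $t(x)$ and $t(y)$ have the form $(1,\dots,1,s,0,\dots,0)$ with $0<s\le1$, so they are comparable coordinatewise. Also, $S=1$ wherever $t\ne(1,\dots,1)$. There are three cases.

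- If $t(x)=t(y)$, the two inequalities in (15) contradict each other.
- If $t(y)\le t(x)$ and they differ, then $1=\Psi_y(y)<\Psi_y(x)\le\Psi_x(x)\le1$.
- If $t(x)\le t(y)$ and they differ, then $1=\Psi_x(x)\le\Psi_x(y)<\Psi_y(y)\le1$.

Each case is impossible, which completes the proof. □

**Theorem 3.3.** *Let $H$ be infinite dimensional, $C=B(0,R)$ and $c>0$. Let $h\ge3$ be an integer, and suppose that*
$$0<\varepsilon\le\min\{R/4,\ cR/(400h^3)\}.$$
*For every deterministic algorithm, there is a pair $(f,g)$ satisfying (C1)–(C4), with $EP(f,C)\neq\emptyset$, such that*
$$r_g(x)>\Big(1+\frac1{72h^2}\Big)\varepsilon$$
*at every point $x$ queried in the first $2^h-1$ rounds. There is also such a pair for which the same statement holds with $r_f$ in place of $r_g$.*

*Proof.* Put $m=2^h-1$, $\alpha=1/(6h)$ and $A=\varepsilon/\sqrt{1-\alpha^2}$. Then
$$(1+\alpha^2/2)\varepsilon<A\le8\varepsilon/7\le R/2 .$$

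We embed the vectors of Lemma 2.4 isometrically in $H$ while the algorithm runs. When the queries of round $l\le m$ are announced, choose the unit vector $\xi_l\in H$ orthogonal to $\xi_1,\dots,\xi_{l-1}$ and to all queries of rounds $1,\dots,l$. If the algorithm has stopped, regard the remaining rounds as empty. This choice determines $v_l=Rp_l/4$. For a point $x$ first queried in round $l$, put
$$d(x)=\begin{cases}x/\|x\|,&\|x\|\ge R/2,\\(x-v_l)/\|x-v_l\|,&\|x\|<R/2.\end{cases}$$
Here $x\ne v_l$, because $x\perp\xi_l$ and $\langle v_l,\xi_l\rangle\ne0$. Answer with $f_G(x,\cdot)$, where $Gx=Ad(x)$. A repeated query receives its earlier answer.

After round $m$, take $V$ from Lemma 3.2 and put $F=\alpha AV$. Set $G=F$ at all points not yet queried. By Lemma 3.2(a), $f_F$ satisfies (C1) and has the solution $v_m$. It satisfies (C2) because $350Ah^3/R\le c$.

A point $x$ first queried in round $l$ is orthogonal to $\xi_l,\dots,\xi_m$, and hence to $a_l$. If $\|x\|<R/2$, then $\|x-v_l\|\le3R/4$. Parts (b) and (c) of Lemma 3.2 therefore give $\|Vx\|=1$ and $\langle Vx,d(x)\rangle\ge\alpha$ at all these points. Consequently,
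$$\|Gx-Fx\|^2=A^2\|d(x)-\alpha Vx\|^2\le A^2(1-\alpha^2)=\varepsilon^2,$$
so (C4) holds. Also $x-Gx\in C$, and (3) gives $r_g(x)=A$.

For the second assertion, repeat the construction with $Gx=\alpha Ad(x)$ and $F=AV$. The same estimates give (C1)–(C4). At the queried points $x-Fx\in C$, so $r_f(x)=A$. □

An output can be counted as one further round of queries. For $c=R=1$, $\varepsilon=1/(400h^3)$ and $\tau=\varepsilon/(72h^2)$, Theorems 3.1 and 3.3 thus show that the number of rounds a deterministic algorithm needs to guarantee $r_g\le\varepsilon+\tau$ lies between $2^h-1$ and $2^{O(h^{40})}$.

## 4. Conclusions

For Lipschitz-like pseudomonotone equilibrium problems on a ball of an infinite-dimensional Hilbert space, with small errors of size $\varepsilon$, the infimum of the residuals that deterministic algorithms can guarantee is exactly $2\varepsilon$. Every larger value is reached with a number of queries independent of the dimension.

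Three questions remain open. Theorem 3.3 concerns thresholds near $\varepsilon$, so it does not exclude reaching a residual $2\varepsilon+\tau$, or another fixed multiple of $\varepsilon$, with polynomially many queries. We do not know whether the second exponential in Theorem 3.1 is necessary. Finally, Theorem 3.2 does not cover randomized algorithms.
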